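\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\free}{\mathrm{free}}
\numberwithin{equation}{section}

\title{How many measurements does the restricted isometry property
require for real low-rank matrices?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of linear measurements needed to achieve restricted
isometry constant $\delta$ on real $n_1\times n_2$ matrices of rank $r$,
where $n_1\le n_2$. Cand\`es and Plan showed that $D(\delta)\,rn_2$ random
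measurements suffice and that $rn_2$ are necessary. We improve on both sides.

Gaussian ensembles need on the order of $n_2/\delta^2$ measurements even at
rank one. We construct an ensemble which needs only $O(n_2/\delta)$ at rank
one, provided that the matrices are polynomially wide:
$n_2\ge(16n_1)^{\lceil1/\delta\rceil}$. At each fixed rank $r\ge2$, for small
$\delta$ and for large $n_2$ exceeding a high fixed power of $n_1$, the same
ensemble beats the Gaussian one by a factor approaching $r/(r-1)$. When
$n_1\gg r/\delta^2$, no operator can gain more than a further factor of about
four. In the other direction, we show that for even $r$, every operator with
$\delta<1$ uses at least $r(n_1+n_2-r)-r(6+\log_2((n_1+n_2)/r))$ measurements.
This is sharp apart from the last term, and it nearly doubles the bound $rn$
for $n\times n$ matrices with $r\ll n$.
\end{abstract}

\section{Introduction}

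Much of the theory of low-rank matrix recovery rests on one property of the
measurement operator $\cA:\R^{n_1\times n_2}\to\R^m$. Following \cite{RFP},
let $\delta_r$ be the least number such that
\begin{equation}
\bigl|\,\|\cA(X)\|^2-\|X\|_F^2\,\bigr|\le\delta_r\|X\|_F^2
\end{equation}
whenever $X$ has rank at most $r$. One speaks of the restricted isometry
property (RIP) when $\delta_r\le\delta<1$.

Cand\`es and Plan \cite{CP09,CP11} proved that the RIP holds with high
probability for $m\ge Dr\max(n_1,n_2)$, for every random ensemble under which
$\|\cA(X)\|^2$ concentrates exponentially for each fixed $X$. They also
observed that a dimension count forces $m\ge r\max(n_1,n_2)$. The room for
improvement therefore lies in the factor $D=D(\delta)$, and there is a
question at each end of the range of $\delta$.

For small $\delta$, Gaussian measurements need $D\asymp\delta^{-2}$. This is
the rate of the Johnson--Lindenstrauss lemma, where it is optimal \cite{JW}.
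Can a cleverer operator do better on low-rank matrices? For $\delta$ close to
one, the lower bound for square matrices of small rank is only half the number
of degrees of freedom. Can a real operator get by with so few measurements?

\subsection{Organization of the paper}

Section \ref{sec:small} answers the first question. An elementary lower bound
shows that the rate $\delta^{-2}$ is unavoidable at ranks $r\ge2$, and at rank
one over the complex field. It contains the factor $r-1$, however, where one
would expect $r$. Our main construction shows that for polynomially wide real
matrices this missing unit of rank is not an artifact of the proof. At rank
one, the rate drops from $\delta^{-2}$ to $\delta^{-1}$.

Section \ref{sec:large} answers the second question for even ranks. Real
operators can save only a lower-order term on the number of degrees of
freedom. Table \ref{tab} compares the bounds.

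\subsection{Notation}

Throughout, $r\le n_1\le n_2$. We write $\|\cdot\|$ for the Euclidean norm of
a vector and the operator norm of a matrix, $\|\cdot\|_F$ for the Frobenius
norm, and $X^*$ for the adjoint. The normalized trace of a $d\times d$ matrix
is $\tau(X)=\tr(X)/d$.

\begin{table}[t]
\scriptsize
\centering
\begin{tabular}{|c|c|c|}
\hline
Setting & Measurements & Source\\
\hline
Gaussian, any $r$ & at least $(4-o(1))\,rn_2/\delta^2$ & \eqref{eq:gauss}\\
any operator, $r\ge2$ * & at least $(1-o(1))(r-1)n_2/\delta^2$
 & Thm \ref{thm:welch}\\
wide, $r=1$ ** & $O(n_2/\delta)$ suffice & Thm \ref{thm:one}\\
wide, fixed $r\ge2$ ** & $(4+o(1))(r-1)n_2/\delta^2$ suffice
 & Thm \ref{thm:all}\\
\hline
$n\times n$, any $\delta<1$ & at least $nr$ & \cite{CP09}\\
the same, $r$ even & at least $(2n-r)r-r(7+\log_2\frac nr)$
 & Thm \ref{thm:dof}\\
\hline
\end{tabular}
\caption{Bounds for $\delta_r\le\delta$. The first four lines concern small
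$\delta$ and large $n_2$. *~Assumes $n_1\gg r/\delta^2$.
**~Assumes $n_2\ge(16n_1)^q$, with $q=\lceil1/\delta\rceil$ when $r=1$ and
$q$ large when $r\ge2$.}
\label{tab}
\end{table}

\section{Small isometry constants}
\label{sec:small}

We begin with the Gaussian benchmark. On matrices supported in the first $r$
rows, a Gaussian operator acts as an $m\times rn_2$ Gaussian matrix. If
$m\to\infty$ and $n_2/m\to p<1/r$, its extreme singular values tend to
$1\pm\sqrt{rp}$ (see \cite{Ver}). Even after the best rescaling, then,
\begin{equation}
\label{eq:gauss}
\delta_r\ge\frac{2\sqrt{rp}}{1+rp}-o(1).
\end{equation}
How much of this holds for every operator? The following is a variant of the
Welch bound \cite{Welch}.

\begin{theorem}
\label{thm:welch}
Every real operator with $\delta_r<1$ obeys
\begin{equation}
\label{eq:welch}
\Bigl(\frac{\delta_r}{1-\delta_r}\Bigr)^2
\ge(r-1)\Bigl(\frac{n_2}{m}-\frac1{n_1}\Bigr).
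\end{equation}
For operators from $\C^{n_1\times n_2}$ to $\C^m$, the same inequality holds
at $r=1$ with the factor $r-1$ replaced by $n_1/(n_1+1)$.
\end{theorem}

\begin{IEEEproof}
Put $N=n_1n_2$, $\cE=\cA^*\cA-I$ and $t=\tr(\cA^*\cA)/N\ge1-\delta_r$. Then
\[
\tr\bigl((\cA^*\cA)^2\bigr)=N(2t-1)+\|\cE\|_F^2\le Nt^2+\|\cE\|_F^2 .
\]
The left side is at least $(Nt)^2/m$, since $\cA^*\cA$ has rank at most $m$.
Hence
\begin{equation}
\label{eq:frob}
\|\cE\|_F^2\ge(1-\delta_r)^2N(N/m-1).
\end{equation}

Let $r\ge2$, and let $X$ and $Y$ have unit Frobenius norm and ranks at most
$1$ and $r-1$. Applying the RIP to $X\pm Y$ gives
$|\langle Y,\cE(X)\rangle|\le\delta_r$. So the $r-1$ largest singular values
of $\cE(X)$ have $\ell_2$ norm at most $\delta_r$, and
$\|\cE(X)\|_F^2\le n_1\delta_r^2/(r-1)$. Summing over the $N$ matrix units
and using \eqref{eq:frob} proves \eqref{eq:welch}.

In the complex case, identify matrices with $\C^{n_1}\otimes\C^{n_2}$. For a
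unit vector $u$, the Hermitian matrix $\cE_u=(u^*\otimes I)\cE(u\otimes I)$
has norm at most $\delta_1$. For uniformly random $u$,
\[
n_2\delta_1^2\ge\E\|\cE_u\|_F^2
=\frac{\|\cE\|_F^2+\|\tr_1\cE\|_F^2}{n_1(n_1+1)},
\]
where $\tr_1$ is the partial trace. Apply \eqref{eq:frob} again.
\end{IEEEproof}

For real matrices of rank one the bound is empty, and there is a classical
reason. An operator with $\delta_1=0$ is a composition formula for sums of
squares, and the Hurwitz--Radon construction supplies one with
$m=O(n_2(1+n_1/\log n_2))$ \cite{Shapiro}. For fixed $\delta$, this competes
with Gaussian measurements only when $n_2$ is \emph{exponential} in $n_1$.
(The shorter formulas of \cite{Hrubes} have complex coefficients and do not
preserve norms.) We will obtain a gain at polynomial width.

\subsection{The ensemble}

Hurwitz and Radon use a linear family of matrices, each a multiple of an
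orthogonal matrix. We only ask for this to hold approximately in mean square,
while insisting on a bounded operator norm.

\begin{lemma}
\label{lem:S}
Let $q\ge1$ and let $m$ be a multiple of $(16n_1)^q$. There is a linear map
$S$ from $\R^{n_1}$ to the real symmetric $m\times m$ matrices such that, for
every unit vector $u$,
\begin{gather}
\tau(S(u)^2)=1,\qquad \|S(u)\|^2\le12,\label{eq:S1}\\
\tau\bigl((S(u)^2-I)^2\bigr)\le12/q.\label{eq:S2}
\end{gather}
\end{lemma}

The proof combines two known devices: a Euclidean section of the operator norm
\cite{FLM}, and a sum over tensor factors twisted by anticommuting signs, as
in the Jordan--Wigner construction and Speicher's central limit theorem
\cite{Speicher}.

\begin{IEEEproof}
Put $d=4n_1$ and $F(u)=\sum_iu_iF_i$, where the $F_i$ are independent
$d\times d$ standard Gaussian matrices. The Sudakov--Fernique and Gordon
inequalities (see \cite{Ver}) give
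\begin{align*}
\E\max_{\|u\|=1}\|F(u)\|&\le\sqrt{n_1}+2\sqrt d=\tfrac52\sqrt d,\\
\E\min_{\|u\|=1}\|F(u)\|_F&\ge d-\sqrt{n_1}\ge\tfrac34d.
\end{align*}
So some realization is injective and obeys
$\|F(u)\|\le\frac{10}3\|F(u)\|_F/\sqrt d$ for all $u$. After a linear change
of variable, $\|F(u)\|_F^2=d\|u\|^2$. The symmetric matrix
\[
W(u)=\begin{pmatrix}0&F(u)\\F(u)^*&0\end{pmatrix}
\]
has size $8n_1$ and satisfies \eqref{eq:S1}.

For $1\le c\le q$, let $W_c(u)$ act as $W(u)$ on the $c$th factor of
$(\R^{8n_1})^{\otimes q}$, and let
\[
\Gamma_c=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(c-1)}
\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(q-c)} .
\]
The $\Gamma_c$ are anticommuting symmetric involutions, whereas the $W_c(u)$
commute. Define
\[
S(u)=\frac1{\sqrt q}\sum_{c=1}^q\Gamma_c\otimes W_c(u).
\]
All cross terms in the square cancel, so
\[
S(u)^2=I\otimes\frac1q\sum_{c=1}^qW_c(u)^2 .
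\]
This gives \eqref{eq:S1}. The matrices $W_c(u)^2-I$ are traceless and act on
different factors, so they are mutually orthogonal. The left side of
\eqref{eq:S2} therefore equals $(\tau(W(u)^4)-1)/q\le12/q$. Finally, $S(u)$
has size $(16n_1)^q$, and we tensor with an identity to reach size $m$.
\end{IEEEproof}

Now let $m>n_2$, and let $Q$ be uniformly distributed over the
$m\times n_2$ matrices with orthonormal columns. Our ensemble is the linear
operator determined by
\begin{equation}
\label{eq:ensemble}
\cA(uv^*)=S(u)Qv .
\end{equation}

This ensemble belongs to the class treated in \cite{CP09}. Indeed, the
singular value decomposition of $X$ shows that $\E\|\cA(X)\|^2=\|X\|_F^2$ and
that $\|\cA(X)\|$ is a $\sqrt{12}\,\|X\|_F$-Lipschitz function of $Q$. The
concentration hypothesis made there then follows from concentration of measure
on the Stiefel manifold.

\subsection{Rank one}

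\begin{theorem}
\label{thm:one}
There is a numerical constant $D$ with the following property. Let
$0<\delta<1$ and $q\ge1$, and let $m$ be a multiple of $(16n_1)^q$ with
\begin{equation}
\label{eq:mone}
m\ge Dn_2\Bigl(\frac1\delta+\frac1{q\delta^2}\Bigr).
\end{equation}
Then the operator \eqref{eq:ensemble} has $\delta_1\le\delta$ with
probability at least $1-3e^{-n_2}$.
\end{theorem}

If $n_2\ge(16n_1)^q$, rounding $m$ up to a suitable multiple costs at most
$n_2$ further measurements. Taking $q=\lceil1/\delta\rceil$ then gives
$m=O(n_2/\delta)$. In particular, for each fixed $\delta$ this rate is
eventually available whenever $n_1=n_2^{o(1)}$. Theorem \ref{thm:welch} shows
that, once $n_1\gg\delta^{-2}$, the same rate is impossible at rank two and
impossible over $\C$.

\begin{IEEEproof}
Set $f(u,v)=\|\cA(uv^*)\|^2-\|u\|^2\|v\|^2$, and fix unit vectors $u,v$. As
$Qv$ is uniform on the sphere, $f(u,v)$ has the law of $g^*Bg/\|g\|^2$, where
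$g$ is standard Gaussian and $B=S(u)^2-I$. Lemma \ref{lem:S} gives
\[
\tr B=0,\qquad\|B\|\le12,\qquad\|B\|_F^2\le12m/q .
\]
Diagonalize $B$ and apply Bernstein's inequality. Together with
$\P(\|g\|^2<m/2)\le e^{-m/16}$, this gives, for $0<t\le1$ and a numerical
$c>0$,
\begin{equation}
\label{eq:conc}
\P(|f(u,v)|>t)\le3\exp\bigl(-cm\min(qt^2,t)\bigr).
\end{equation}

The function $f$ is a quadratic form in each argument. The supremum of the
absolute value of a quadratic form on the sphere is at most twice its maximum
on a $1/4$-net \cite{Ver}. Hence $\delta_1$ is at most four times the maximum
of $|f|$ on a product of two nets, which has at most $9^{2n_2}$ points. Take
$t=\delta/4$ and apply the union bound.
\end{IEEEproof}

The gain is visible in \eqref{eq:conc}. When $q\ge1/t$, the exponent is linear
in $t$ instead of quadratic. No dimension-reducing ensemble concentrates this
well on all inputs \cite{JW}, but here it is needed only on inputs of rank one.

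\subsection{Higher ranks}

At ranks $r\ge2$ only the constant in front of $\delta^{-2}$ can be improved,
so the crude union bound above has to be replaced by a precise estimate.

\begin{theorem}
\label{thm:all}
Fix $r\ge1$, $q\ge2$ and $0<p<1$. Let $m\to\infty$, where $m$ is a multiple
of $(16n_1)^q$ and $r\le n_1\le n_2\le pm$. Then, with probability tending to
one, the operator \eqref{eq:ensemble} obeys
\begin{equation}
\label{eq:all}
\delta_r\le\frac{2\sqrt{(r-1+12r/q)\,p}+12rp}{(1-\sqrt p)^2}+o(1).
\end{equation}
\end{theorem}

For $r\ge2$, small $p$ and large $q$, the right side is close to
$2\sqrt{(r-1)p}$. This is the Gaussian value \eqref{eq:gauss} for rank $r-1$,
and twice the lower bound \eqref{eq:welch} when $n_1\gg1/p$.

In terms of measurements, for every $r\ge2$ and $\epsilon>0$ there are $q$ and
$\delta_0$ with the following property. For each $\delta<\delta_0$,
\[
m\le(4+\epsilon)(r-1)n_2/\delta^2
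\]
measurements suffice once $n_2$ is large and $n_2\ge(16n_1)^q$. For
$\delta_2$, which governs the recovery of rank-one matrices, this is about
half the number that Gaussian measurements need.

We use the spectrum theorem of Bandeira, Boedihardjo and van Handel
\cite{BBH}. Let $L=L_0+\sum_ig_iL_i$, with Hermitian $d\times d$ coefficients
and independent standard Gaussians $g_i$. Let
$L_\free=L_0\otimes1+\sum_iL_i\otimes s_i$, where $(s_i)$ is a free
semicircular family. Put
\[
\sigma^2=\Bigl\|\sum_{i\ge1}L_i^2\Bigr\|,\qquad
\nu=\max_{\|x\|=1}\Bigl\|\sum_{i\ge1}x_iL_i\Bigr\|_F .
\]
Then, with probability at least $1-e^{-t^2}$, every eigenvalue of $L$ is
within
\begin{equation}
\label{eq:bbh}
C\bigl(\sqrt{\nu\sigma}\,(\log d)^{3/4}+\nu t\bigr)
\end{equation}
of the spectrum of $L_\free$, for a numerical constant $C$.

\begin{IEEEproof}[Proof of Theorem \ref{thm:all}]
Write $\beta=12r$, let $\rho$ be the numerator in \eqref{eq:all}, and fix
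$0<\epsilon<1$. Implied constants may depend on $r,p,q,\epsilon$.

\emph{Step 1: reduction to a Gaussian quadratic form.}
Every matrix of rank at most $r$ has the form $X=\sum_{a=1}^ru_av_a^*$ for an
orthonormal frame $U=(u_1,\dots,u_r)$, and then $\|X\|_F^2=\sum_a\|v_a\|^2$.
Let $B_U$ be the symmetric $rm\times rm$ matrix with blocks
\[
B_{ab}=S(u_a)S(u_b)-1_{a=b}\,I .
\]
With $v=(v_1,\dots,v_r)$,
\[
\|\cA(X)\|^2-\|X\|_F^2=v^*(I_r\otimes Q)^*B_U(I_r\otimes Q)v .
\]
Realize $Q=G(G^*G)^{-1/2}$, where $G$ has independent $N(0,1/m)$ entries, and
put $Z_U=(I_r\otimes G)^*B_U(I_r\otimes G)$. With probability tending to one,
the singular values of $G$ lie in $[1-\sqrt p-o(1),\,3]$. It thus suffices to
prove that $\sup_U\|Z_U\|\le\rho+2\epsilon$ with probability tending to one.

\emph{Step 2: the variance.}
Fix $U$ and drop it from the notation. By \eqref{eq:S1} and polarization,
$\|B\|\le\beta$ and $\tau(B_{ab})=0$. Define the positive semidefinite
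$r\times r$ matrix $V$ by $V_{ac}=\sum_b\tau(B_{ab}B_{bc})$. For a unit vector
$x$ and $w=\sum_ax_au_a$,
\begin{align*}
x^*Vx&=\sum_b\tau\bigl(S(w)^2S(u_b)^2\bigr)-1\\
&=r-1+\sum_b\tau\bigl((S(w)^2-I)(S(u_b)^2-I)\bigr).
\end{align*}
By \eqref{eq:S2} and Cauchy--Schwarz,
\begin{equation}
\label{eq:V}
\|V\|\le r-1+12r/q .
\end{equation}
This is where one unit of rank is saved.

\emph{Step 3: the free model.}
Let $J$ be the sign of $B$, taken to be $+1$ on its kernel. Put
$Y=|B|^{1/2}(I_r\otimes G)$, so that $Z=Y^*JY$. Write $Y=\sum_ig_iY_i$, where
$i$ runs over the entries of $G$, and set
\[
Y_\free=\sum_iY_i\otimes s_i,\qquad Z_{ij}=Y_i^*JY_j .
\]
Take $s_i=\ell_i+\ell_i^*$, with creation operators obeying
$\ell_i^*\ell_j=1_{i=j}$. Then $Z_\free=Y_\free^*JY_\free$ equals
\begin{equation}
\label{eq:four}
\sum_{i,j}Z_{ij}\otimes
\bigl(\ell_i\ell_j+\ell_i^*\ell_j^*+\ell_i\ell_j^*+1_{i=j}\bigr).
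\end{equation}
For $i=(\alpha,k)$ and $j=(\gamma,l)$, we have
$Z_{ij}=m^{-1}B^{\alpha\gamma}\otimes e_ke_l^*$. Here $B^{\alpha\gamma}$ is
the $r\times r$ matrix formed by the $(\alpha,\gamma)$ entries of the blocks
of $B$.

The first of the four sums in \eqref{eq:four} has squared norm
\[
\Bigl\|\sum_{i,j}Z_{ij}^*Z_{ij}\Bigr\|=\frac{n_2}m\|V\|,
\]
and the second is its adjoint. The third has the norm of the block matrix
$[Z_{ij}]$. Up to a reordering of indices, this matrix is
$m^{-1}B\otimes\sum_{k,l}e_ke_l^*\otimes e_ke_l^*$, whose norm is
$n_2\|B\|/m$. The fourth sum vanishes because $\tau(B_{ab})=0$. With
\eqref{eq:V}, we get $\|Z_\free\|\le\rho$.

\emph{Step 4: comparison.}
For real $\lambda$, put
\[
L(\lambda)=\begin{pmatrix}\lambda I&Y^*\\Y&J\end{pmatrix}.
\]
It factors as
\[
\begin{pmatrix}I&Y^*J\\0&I\end{pmatrix}
\begin{pmatrix}\lambda I-Z&0\\0&J\end{pmatrix}
\begin{pmatrix}I&0\\JY&I\end{pmatrix},
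\]
so it is singular exactly when $\lambda$ is an eigenvalue of $Z$. Its
parameters obey $\sigma^2\le\beta$ and $\nu^2\le2r\beta/m$.

The same factorization holds in the free model, and
$\|Y_\free\|\le2\sigma$. So for $|\lambda|\ge\rho+\epsilon$, the spectrum of
$L_\free(\lambda)$ is at distance at least
$\kappa=\epsilon/(1+2\sqrt\beta)^2$ from zero.

With $t=m^{1/3}$, the quantity \eqref{eq:bbh} tends to zero. Apply the
spectrum theorem at each point of a $\kappa/4$-net of
$\{\rho+\epsilon\le|\lambda|\le9\beta\}$. Since $L(\lambda)$ is $1$-Lipschitz
in $\lambda$, it is invertible throughout this set, except with probability
$O(e^{-m^{2/3}})$. Also $\|Z\|\le9\beta$ when $\|G\|\le3$. Therefore
\[
\P\bigl(\|G\|\le3,\ \|Z_U\|>\rho+\epsilon\bigr)=O(e^{-m^{2/3}}),
\]
uniformly in $U$.

Finally, when $\|G\|\le3$, the map $U\mapsto Z_U$ is $O(1)$-Lipschitz by
\eqref{eq:S1}. A net of $e^{O(n_1)}$ frames therefore determines
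$\sup_U\|Z_U\|$ to within $\epsilon$. Since $q\ge2$, we have $n_1\le\sqrt m$,
and the union bound finishes the proof.
\end{IEEEproof}

\section{Large isometry constants}
\label{sec:large}

By compactness, some multiple of $\cA$ has $\delta_r<1$ if and only if the
null space of $\cA$ contains no nonzero matrix of rank at most $r$. A generic
operator has this property as soon as $m$ reaches $r(n_1+n_2-r)$, the number
of degrees of freedom \cite{ENP}. Over $\C$, no operator can do with fewer.

The real case is more delicate. Eldar, Needell and Plan \cite{ENP} asked
whether the count is necessary there too. Xu \cite{Xu} proved that it is for
special sizes, such as $n\times n$ matrices with $r=2k$ and $n=2^j+k$, but
also found an operator with $11$ measurements instead of $12$ for $n=4$,
$r=2$. At $r=1$ the problem concerns nonsingular bilinear maps, and
nonimmersion theorems for projective spaces give $m\ge2n-O(\log n)$
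\cite{Davis}. We are not aware of an earlier asymptotically sharp bound for
$r\ge2$ that is valid for all sizes.

\begin{theorem}
\label{thm:dof}
Let $r$ be even. If the null space of $\cA:\R^{n_1\times n_2}\to\R^m$
contains no nonzero matrix of rank at most $r$, then
\begin{equation}
\label{eq:dof}
m\ge r(n_1+n_2-r)-r\Bigl(6+\log_2\frac{n_1+n_2}r\Bigr).
\end{equation}
In particular, this holds whenever $\delta_r<1$.
\end{theorem}

Thus an operator which is injective on real $n\times n$ matrices of rank at
most $k\le n/2$ uses at least
\[
4k(n-k)-2k\bigl(6+\log_2(n/k)\bigr)
\]
measurements, and the count in \cite{ENP} is asymptotically correct. For odd
$r\ge3$ one may apply the theorem to $r-1$. This gives
$m\ge r(n_1+n_2-r)-O(n_2)$ at every rank.

Our argument is in the spirit of the integrality method of Atiyah and
Hirzebruch \cite{AH}. Nonembedding theorems of that kind were applied to
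Hermitian matrices in \cite{HMW,KVW}. We first turn $\cA$ into an equivariant
map without zeros, and then read off a divisibility by a power of two.

\subsection{An equivariant map}

Deleting a row and a column if necessary lowers the main term of
\eqref{eq:dof} by at most $2r$. It is thus enough to treat
\[
n_1=2a,\qquad n_2=2b,\qquad r=2s,
\]
and to prove \eqref{eq:dof} with $4$ in place of $6$. Put
$l=\lceil m/2\rceil$ and regard $\R^m$ as a real subspace of $\C^l$.

Let $\mathcal Y$ be the product of $s$ unit spheres in $\C^{n_1}$, with points
$z_1,\dots,z_s$, and of the unit sphere in $(\C^{n_2})^s$, with points
$w=(w_1,\dots,w_s)$. An element $(h_1,\dots,h_s,t)$ of the group
$H=(S^1)^s\times\{\pm1\}$ acts by
\[
z_i\mapsto h_iz_i,\qquad w_i\mapsto th_iw_i .
\]
The real matrix $X=\operatorname{Re}\sum_iz_iw_i^*$ has rank at most $r$, and
it is sent to $tX$. Consider the map
\begin{equation}
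\label{eq:map}
(z,w)\mapsto\bigl((z_i^{\mathsf T}z_j)_{i\le j},\ (z_j^*z_i)_{i<j},\
\cA(X)\bigr).
\end{equation}
It is equivariant, with values in the representation whose characters are
$h_ih_j$, $h_i/h_j$, and $t$ repeated $l$ times.

This map has no zero. Indeed, if its first two components vanish, the vectors
$z_1,\dots,z_s,\bar z_1,\dots,\bar z_s$ are orthonormal. Then
$z_i^*X=w_i^*/2$ for each $i$, so $X\ne0$, and hence $\cA(X)\ne0$.

We need two standard facts from equivariant $K$-theory \cite{Segal}. First,
$K_H^0(\mathrm{pt})$ is the representation ring
\[
R=\Z[h_1^{\pm1},\dots,h_s^{\pm1},t]/(t^2-1),
\]
and $K_H^1(\mathrm{pt})=0$. Second, let $\mathcal X$ be a compact $H$-space
and $V$ a complex representation with unit sphere $\mathbb S(V)$. Put
$e(V)=\prod_\chi(1-\chi)$, the product being over the characters of $V$. Then
the Gysin sequence
\[
\cdots\to K_H^*(\mathcal X)\xrightarrow{\ e(V)\ }K_H^*(\mathcal X)
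\to K_H^*(\mathcal X\times\mathbb S(V))\to\cdots
\]
is exact.

Apply this to the spheres of $\mathcal Y$ one at a time. Each $(1-h_i)^{2a}$
is a non-zero-divisor modulo the preceding ones. So after $s$ steps $K_H^0$ is
the quotient of $R$ by these $s$ elements, and $K_H^1=0$. The last step shows
that the kernel of $R\to K_H^0(\mathcal Y)$ is generated by these elements
together with $\prod_i(1-th_i)^{2b}$.

Let $V$ be the target of \eqref{eq:map}. The class $e(V)$ vanishes on
$\mathbb S(V)$, and the normalized map sends $\mathcal Y$ equivariantly into
$\mathbb S(V)$. So $e(V)$ lies in the kernel just described. Setting $t=-1$,
we conclude that
\begin{equation}
\label{eq:euler}
2^l\prod_i(1-h_i^2)\prod_{i<j}(1-h_ih_j)(1-h_i/h_j)
\end{equation}
belongs to the ideal of $\Z[h_1^{\pm1},\dots,h_s^{\pm1}]$ generated by the
$(1-h_i)^{2a}$ and by $\prod_i(1+h_i)^{2b}$.

\subsection{Counting powers of two}

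Put $y_i=h_i+h_i^{-1}-2$, whose derivative is $y_i'=1-h_i^{-2}$. Then
\begin{gather*}
(1-h_i)^2=h_iy_i,\qquad(1+h_i)^2=h_i(y_i+4),\\
(1-h_ih_j)(1-h_i/h_j)=h_i(y_i-y_j),
\end{gather*}
and $1-h_i^2=-h_i^2y_i'$. Let $\Delta(y)=\prod_{i<j}(y_i-y_j)$. The conclusion
about \eqref{eq:euler} says that there are integer Laurent polynomials
$P_0,\dots,P_s$ in $h$ with
\[
2^l\Delta(y)\prod_iy_i'=P_0\prod_i(y_i+4)^b+\sum_iP_i\,y_i^a .
\]
Multiply by $\prod_iy_i^{\,i-1-a}(y_i+4)^{-b}$, and take the residue at
$h_1=\dots=h_s=1$.

For $i\ge1$, the term with $P_i$ is holomorphic in $h_i$ near $1$ and
contributes nothing. The term with $P_0$ is an integer Laurent polynomial
divided by $\prod_i(h_i-1)^{2a}$, so it contributes an integer. On the left,
$y_i$ winds twice around $0$ as $h_i$ winds once around $1$. Expanding the
Vandermonde determinant $\Delta$, we obtain
\begin{equation}
\label{eq:int}
2^{l+s}\det\bigl[c_{a+1-i-j}\bigr]_{i,j=1}^s\in\Z .
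\end{equation}
Here $c_k$ is the coefficient of $y^k$ in $(y+4)^{-b}$. It is zero for $k<0$,
and otherwise
\[
c_k=(-1)^k4^{-b-k}\binom{b+k-1}k .
\]

In every term of the determinant the indices $k$ add up to $s(a-s)$, so
$4^{-s(a+b-s)}$ factors out. After reversing the columns, what remains is, up
to sign, the Jacobi--Trudi determinant of the $s\times(a-s)$ rectangle,
evaluated at $b$ variables equal to one. By the hook-content formula it equals
the positive integer
\[
\Pi=\prod_{i=1}^s\prod_{j=1}^{a-s}\frac{i+j-1+b-s}{i+j-1}.
\]
Let $2^\omega$ be the largest power of two dividing $\Pi$. Then
\eqref{eq:int} reads
\begin{equation}
\label{eq:l}
l\ge2s(a+b-s)-s-\omega .
\end{equation}

To bound $\omega$, fix $k\ge1$ and compare the numbers of numerators and of
denominators divisible by $2^k$. A block of $2^k$ consecutive values of $i$
contributes equally to both. Each remaining value of $i$ contributes an excess
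of at most one, since it compares two intervals of equal length. The excess is
thus at most $\min(s,2^k)$, and it is zero when $2^k>a+b$. Summing over $k$,
\[
\omega\le(2s-2)+s\Bigl(1+\log_2\frac{a+b}s\Bigr).
\]
Since $m\ge2l-1$ and $4s(a+b-s)=r(n_1+n_2-r)$, inequality \eqref{eq:l} gives
\[
m\ge r(n_1+n_2-r)-r\Bigl(4+\log_2\frac{n_1+n_2}r\Bigr).
\]
This proves Theorem \ref{thm:dof}.

\section{Conclusion}

We have established the following about the number of measurements needed for
the RIP on real matrices:
\begin{enumerate}
\item At rank one, $O(n_2/\delta)$ measurements suffice when
$n_2\ge(16n_1)^{\lceil1/\delta\rceil}$. For $n_1\gg\delta^{-2}$, this rate is
unattainable at rank two, and unattainable over $\C$.
\item At each fixed rank $r\ge2$, for small $\delta$ and large matrices of
sufficient polynomial width, Gaussian measurements are suboptimal by a factor
approaching at least $r/(r-1)$.
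\item At even ranks, any $\delta<1$ requires the full number of degrees of
freedom, up to $O(r\log(2n_2/r))$.
\end{enumerate}

Several questions remain. We have not proved that $n_2/\delta$ is optimal at
rank one; can the rate be lowered further at polynomial width? Where between
$1$ and $4$ does the best coefficient of $(r-1)n_2/\delta^2$ lie? And at a
fixed odd rank $r\ge3$, where Theorem \ref{thm:dof} gives only
$(2r-2-o(1))n$ for square matrices, are $(2r-o(1))n$ measurements necessary?

\begin{thebibliography}{99}
\bibitem{AH} M. F. Atiyah and F. Hirzebruch. Quelques th\'eor\`emes de
non-plongement pour les vari\'et\'es diff\'erentiables.
\emph{Bull. Soc. Math. France}, 87, 1959.
\bibitem{BBH} A. S. Bandeira, M. T. Boedihardjo, and R. van Handel. Matrix
concentration inequalities and free probability. \emph{Invent. Math.}, 234,
2023.
\bibitem{CP09} E. J. Cand\`es and Y. Plan. Accurate low-rank matrix recovery
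from a small number of linear measurements. arXiv:0910.0413, 2009.
\bibitem{CP11} E. J. Cand\`es and Y. Plan. Tight oracle bounds for low-rank
matrix recovery from a minimal number of random measurements.
arXiv:1001.0339, 2010.
\bibitem{Davis} D. M. Davis. A strong nonimmersion theorem for real projective
spaces. \emph{Ann. of Math.}, 120, 1984.
\bibitem{ENP} Y. C. Eldar, D. Needell, and Y. Plan. Unicity conditions for
low-rank matrix recovery. arXiv:1103.5479, 2011.
\bibitem{FLM} T. Figiel, J. Lindenstrauss, and V. D. Milman. The dimension of
almost spherical sections of convex bodies. \emph{Acta Math.}, 139, 1977.
\bibitem{HMW} T. Heinosaari, L. Mazzarella, and M. M. Wolf. Quantum tomography
under prior information. \emph{Comm. Math. Phys.}, 318, 2013.
\bibitem{Hrubes} P. Hrube\v s. A subquadratic upper bound on sum-of-squares
composition formulas. In \emph{Computational Complexity Conference}, 2024.
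\bibitem{JW} T. S. Jayram and D. P. Woodruff. Optimal bounds for
Johnson--Lindenstrauss transforms and streaming problems with subconstant
error. \emph{ACM Trans. Algorithms}, 9, 2013.
\bibitem{KVW} M. Kech, P. Vrana, and M. M. Wolf. The role of topology in
quantum tomography. \emph{J. Phys. A}, 48, 2015.
\bibitem{RFP} B. Recht, M. Fazel, and P. A. Parrilo. Guaranteed minimum-rank
solutions of linear matrix equations via nuclear norm minimization.
\emph{SIAM Review}, 52, 2010.
\bibitem{Segal} G. Segal. Equivariant $K$-theory.
\emph{Publ. Math. IH\'ES}, 34, 1968.
\bibitem{Shapiro} D. B. Shapiro. \emph{Compositions of Quadratic Forms}.
de Gruyter, 2000.
\bibitem{Speicher} R. Speicher. A non-commutative central limit theorem.
\emph{Math. Z.}, 209, 1992.
\bibitem{Ver} R. Vershynin. Introduction to the non-asymptotic analysis of
random matrices. arXiv:1011.3027, 2010.
\bibitem{Welch} L. R. Welch. Lower bounds on the maximum cross correlation of
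signals. \emph{IEEE Trans. Inform. Theory}, 20, 1974.
\bibitem{Xu} Z. Xu. The minimal measurement number for low-rank matrix
recovery. \emph{Appl. Comput. Harmon. Anal.}, 44, 2018.
\end{thebibliography}
\end{document}
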